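# On a torque-limited wrist with time-dependent inertial parameters: From a bounded mass matrix to exponential energy growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaufmann and Reger bound the mass matrix and the parameter-rate terms of manipulators with time-dependent inertial parameters in order to support boundedness proofs for closed loops. We show that these bounds do not suffice for global boundedness when the torque is limited. Our example is a three-joint wrist, without joint limits and with sufficiently light gimbals, whose payload contracts and expands periodically, by an arbitrarily small amount and arbitrarily slowly. For every torque limit and every controller whose solutions exist globally and depend continuously on the initial state, some sufficiently fast initial state leads to exponential energy growth. The controller may know the parameters exactly. The conclusion extends to Filippov solutions of discontinuous state feedback, and to torques that grow linearly with the velocity at a small enough slope. As the gimbal inertia tends to zero, the growth exponent approaches the upper bound that follows from physical consistency. Three joints are the minimum for serial revolute arms whose parameters have two bounded derivatives: with two joints, growth under bounded torque is at most polynomial, and a bounded feedback makes the velocity ultimately bounded.

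## 1 Introduction

Saturated controllers such as [2, 3] regulate a rigid manipulator from every initial state, provided that the actuators can overcome gravity. They rely on passivity. A mechanism with constant inertial parameters $\Theta$ cannot create energy, so a bounded braking torque eventually removes any initial velocity. Time-dependent parameters, as studied in [4], break this argument. For such parameters, Kaufmann and Reger [1] derive the generalized robotics equation

$$M(q,\Theta)\ddot q+\big(C(q,\dot q,\Theta)+M(q,\dot\Theta)+H(q,\Psi)\big)\dot q+G(q,\Theta)=\tau+w-J(q)^\top\mathcal Q(q)^\top\dot\Psi. \tag{1}$$

Here $\Psi$ lumps the internal movement of mass, $w$ is a disturbance, and $\mathcal QJ$ maps $\dot q$ to the stacked body-frame velocities. They give conditions under which $M(q,\Theta)$ has positive uniform bounds and the new terms have bounded coefficients, with the aim of establishing boundedness of closed-loop signals.

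With unlimited torque, a linear damper that dominates $M(q,\dot\Theta)$ keeps the velocity bounded. One might hope that much less is needed. The parameter variation in (1) does not respond to the motion, and for periodic $\Theta$ the matrix $M(q,\dot\Theta)$ has zero time average at every $q$. This suggests that the energy gained in one part of a period is returned in another, so that a large constant torque limit suffices, at least for small and slow variations. We show that this hope is justified for two joints and false for three.

The closest earlier result is due to Gelfreich and Turaev [5]. They obtain unbounded, and in some cases exponential, energy growth in slowly driven systems whose frozen dynamics contain a chaotic hyperbolic set. Their orbits alternate between two periodic motions, and we take this mechanism from them. The difficulty here is that the growth must survive a controller designed to prevent it. That controller may have memory and arbitrarily steep gains, since we restrict only the size of its output.

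### 1.1 Contribution and outline

Section 2 records what the bounds of [1] imply for the energy. Section 3 introduces the wrist and the class of controllers. Section 4.1 proves the main result, Theorem 1: if the gimbals are light, every torque-limited closed loop in this class has an exponentially growing solution. It follows that the exponent in the energy estimate of Section 2 is optimal and that linear growth of the torque cannot be avoided. Section 4.2 shows that smooth variations cannot produce this effect with two revolute joints. Section 5 discusses related work. Two geometric lemmas are proved in the Appendix.

### 1.2 Notation

We write $\mathrm I_k$ for the identity matrix, $\|\cdot\|$ for the Euclidean or spectral norm, and $s_\theta=\sin\theta$, $c_\theta=\cos\theta$. The vector $\Theta$ collects the parameters $\Phi_l$ of the bodies. A body with mass $m$, first moment $h$ and inertia matrix $I$ has the pseudo-inertia matrix [6]

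$$f(\Phi)=\begin{pmatrix}\frac12\operatorname{tr}(I)\mathrm I_3-I&h\\h^\top&m\end{pmatrix}.$$

As in [1], the parameters are *uniformly physically consistent* if $\inf_t\lambda_{\min}(f(\Phi_l(t)))>0$ for all $l$. Solutions have locally absolutely continuous velocity, and differential relations hold almost everywhere. The velocity is *ultimately bounded* if $\limsup_{t\to\infty}\|\dot q\|$ has a finite bound independent of the initial state. The letter $K$ denotes positive constants that may change between occurrences, and $y\asymp z$ means $z/K\le y\le Kz$.

## 2 Revisiting the energy balance

**Assumption 1.** The manipulator is a serial chain of $n$ revolute joints without joint limits on a fixed base. The functions $\Theta,\Psi$ are continuously differentiable, $\Theta$ is uniformly physically consistent, and $\Theta,\dot\Theta,\Psi,\dot\Psi,w$ are bounded.

For such a chain, $\mathcal QJ$ is smooth, periodic and of full column rank, so all kinematic hypotheses of [1] hold. By ([1], Theorems 2–4), there are constants $\alpha_1,\alpha_2>0$ and $\chi\ge0$ with

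$$\alpha_1\mathrm I_n\preceq M(q,\Theta)\preceq\alpha_2\mathrm I_n,\qquad \|M(q,\dot\Theta)\|\le\chi$$

for all $q,t$, where $\chi$ is proportional to $\max_l\sup_t\|f(\dot\Phi_l)\|$. Moreover, $H$ and $\dot M-2C-M(q,\dot\Theta)$ are skew-symmetric ([1], Section 4). Let

$$\mathcal E=\tfrac12\dot q^\top M(q,\Theta)\dot q,\qquad v=\sqrt{2\mathcal E}.$$

With the bounded signal $\tilde w=w-G-J^\top\mathcal Q^\top\dot\Psi$, we obtain

$$\dot{\mathcal E}=\dot q^\top(\tau+\tilde w)-\tfrac12\dot q^\top M(q,\dot\Theta)\dot q. \tag{2}$$

**Lemma 1.** *Let Assumption 1 hold.*

*(a) The damper $\tau=-k\dot q$ with $k>\chi/2$ makes the velocity ultimately bounded.*

*(b) Let $r(t)\ge0$ be continuous with $f(\dot\Phi_l)+rf(\Phi_l)\succeq0$ for all $l$. Under any bounded torque,*

$$\mathcal E(t)\le\tfrac12\big(v(0)+Kt\big)^2\exp\Big(\int_0^tr(t')\,\mathrm dt'\Big). \tag{3}$$

*Proof.* In (a), equation (2) gives $\dot{\mathcal E}\le-(k-\chi/2)\|\dot q\|^2+K\|\dot q\|$. For (b), the map $M(q,\cdot)$ is linear and takes physically consistent parameters, hence also their limits, to positive semidefinite matrices. Thus $M(q,\dot\Theta)+rM(q,\Theta)\succeq0$, and (2) yields $\dot v\le rv/2+K$. Integration gives (3). ∎

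Both arguments allow the parameter variation to do its worst at every instant. We will see that a single periodic variation, fixed in advance, can come arbitrarily close to the exponent in (3).

## 3 A wrist with a breathing payload

**Model.** Consider the spherical wrist whose joint angles $q=(\phi,\theta,\psi)$ are the $z$-$x$-$z$ Euler angles of its third body, the payload. Each body has unit mass, and its frame and center of mass lie at the wrist center. The first two bodies, the gimbals, have inertia matrix $\varepsilon\mathrm I_3$ with $0<\varepsilon<1/4$. The payload has inertia matrix $a(t)\operatorname{diag}(\frac12,1,1)$. Hence

$$f(\Phi_1)=f(\Phi_2)=\operatorname{diag}\big(\tfrac\varepsilon2,\tfrac\varepsilon2,\tfrac\varepsilon2,1\big),\qquad f(\Phi_3)=\operatorname{diag}\big(\tfrac{3a}4,\tfrac a4,\tfrac a4,1\big). \tag{4}$$

**Definition 1.** A *breathing cycle* is a continuously differentiable, $T$-periodic function $a\ge1$ that decreases strictly from $a_{\max}$ to $a_{\min}$ on an interval $[0,T_1]$ and increases strictly on $[T_1,T]$.

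An example is $a(t)=1+a_0(1+\cos\Omega t)$ with any $a_0,\Omega>0$. The payload can be realized as a homogeneous ellipsoid dilated about its center by the factor $\sqrt{a(t)}$. This movement conserves mass and carries neither linear nor angular momentum in the body frame. Therefore $\Psi=0$, and also $G=0$. We set $w=0$. Assumption 1 is then satisfied.

**Controllers.** We describe a controller through the solutions that it produces.

**Definition 2.** A *$(U,d)$-closed loop* assigns to each initial state a solution of (1) on $[0,\infty)$ such that

$$\|\tau\|\le U+d\|\dot q\|, \tag{5}$$

and $(q,\dot q)$ is jointly continuous in time and the initial state.

The case $d=0$ is a torque limit. The definition includes every time-varying, dynamic or adaptive controller with a fixed initialization that obeys (5) and gives locally Lipschitz, forward complete closed-loop equations. The controller may use the entire function $a$. Friction can be counted as part of $\tau$.

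**Reduced dynamics.** Put

$$b=\varepsilon/a,\qquad\beta=1+2b,\qquad\mu=\beta-\tfrac12s_\theta^2s_\psi^2.$$

Adding the kinetic energies of the three bodies gives

$$v^2=a\Big(\beta\dot\phi^2+(1+b)\dot\theta^2+\dot\psi^2+2c_\theta\dot\phi\dot\psi-\tfrac12(s_\theta s_\psi\dot\phi+c_\psi\dot\theta)^2\Big).$$

The angle $\phi$ does not appear, so its momentum $p=(M\dot q)_1$ satisfies $\dot p=\tau_1$. With $\xi=(\theta,\psi)$, completing the square in $\dot\phi$ yields

$$v^2=\frac{p^2}{a\mu}+a\,g_b(\dot\xi,\dot\xi), \tag{6}$$

where the Riemannian metric $g_b$ on the plane has coefficients

$$g_{11}=1+b-\frac{\beta c_\psi^2}{2\mu},\qquad g_{12}=\frac{s_\theta c_\theta s_\psi c_\psi}{2\mu},\qquad g_{22}=\frac{2b+s_\theta^2(1-\frac12s_\psi^2)}{\mu}. \tag{7}$$

This metric is invariant under $\xi\mapsto-\xi$ and under translations by $\pi\mathbb Z^2$. For constant $a$, $\tau=0$ and $p=0$, Routh reduction shows that $\xi$ is a geodesic: $\ddot\xi+\Gamma(\dot\xi,\dot\xi)=0$, with the Christoffel symbols $\Gamma^k_{ij}$ of $g_b$.

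**Two periodic motions.** We draw $\theta$ horizontally and $\psi$ vertically. On the horizontal lines $\psi\in\pi\mathbb Z$, the payload tumbles about the second axis. On the vertical lines $\theta\in\pi\mathbb Z$, the wrist is in gimbal lock, and the gimbals spin while the payload nearly rests. By (6) and (7), the effective inertias of these motions at $p=0$ are

$$m_{\mathrm t}=\frac a2+\varepsilon,\qquad m_{\mathrm s}=\frac{2\varepsilon a}{a+2\varepsilon}. \tag{8}$$

Without torque, the energy of either motion is inversely proportional to its effective inertia. For light gimbals, $m_{\mathrm s}$ hardly depends on $a$. A motion that tumbles while the payload contracts and spins while it expands therefore keeps almost all the energy that it gains.

## 4 Limits of torque-limited control

### 4.1 Unboundedness for three joints

**Theorem 1.** *There is $\varepsilon_0\in(0,1/4)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $a$ be any breathing cycle, and let*

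$$1<\lambda<\lambda^\star=\frac{a_{\min}(a_{\max}+2\varepsilon)^2}{a_{\max}(a_{\min}+2\varepsilon)^2}.$$

*Then there is $d>0$ such that, for every $U\ge0$, every $(U,d)$-closed loop of the wrist has a solution with*

$$\mathcal E(t)\ge\lambda^{t/T}\qquad\text{for all }t\ge0. \tag{9}$$

*Its initial state lies in a compact set that depends only on $\varepsilon,a,\lambda,U$.*

We build a staircase-shaped corridor in the $\xi$-plane and show that fast solutions inside it follow the two periodic motions. We then choose the initial position and speed so that the solution stays in the corridor and reaches every corner on time.

**A convex corridor.** The construction rests on estimates that are uniform as the gimbal inertia tends to zero.

**Lemma 2.** *Let $0<b\le1/4$ and $D=b+s_\theta^2$. Then $-\Gamma^2_{11}$ is a positive multiple of $s_\psi c_\psi$, $-\Gamma^1_{22}$ is a positive multiple of $s_\theta c_\theta$, and $\Gamma^2_{12}$ is a nonnegative multiple of $s_\theta c_\theta$. With an absolute constant $K$,*

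$$|\Gamma^1_{22}|\le K|s_\theta|,\qquad|\Gamma^2_{12}|\le K|s_\theta|/D,\qquad|\Gamma^1_{11}|,|\Gamma^2_{11}|,|\Gamma^1_{12}|,|\Gamma^2_{22}|\le K.$$

Consider a smooth boundary piece $\{h=0\}$, with $\mathrm dh\ne0$, of a region lying on the side $h\le0$. We call it *strictly convex* if every nonconstant geodesic tangent to it has $\ddot h>0$ at the point of tangency. A *complete* geodesic is a nonconstant geodesic defined for all positive and negative times.

**Lemma 3.** *There are $\varepsilon_0\in(0,1/4)$, $\delta_1,\delta_2\in(0,1/4]$, $\psi_1<\pi$ and a smooth arc $\mathcal A$ from $(-\pi/2,\delta_1)$ to $(-\delta_2,\psi_1)$ with the following properties. Both coordinates increase along $\mathcal A$, its initial tangent is horizontal, and its final tangent is vertical. Let the bend $\mathcal B$ be the closed region between the curves*

$$\{\psi=\delta_1,\ \theta\le-\tfrac\pi2\}\cup\mathcal A\cup\{\theta=-\delta_2,\ \psi\ge\psi_1\}$$

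*and*

$$\{\psi=-\delta_1,\ \theta\le\delta_2\}\cup\{\theta=\delta_2,\ \psi\ge-\delta_1\}.$$

*Then, for every $b\in(0,\varepsilon_0]$:*

*(a) The five boundary pieces of $\mathcal B$ are strictly convex for $g_b$, including at their endpoints.*

*(b) A complete geodesic contained in the strip $|\psi|\le\delta_1$ or in the strip $|\theta|\le\delta_2$ runs along the axis of that strip. So does a geodesic ray contained in the first strip that starts horizontally.*

*(c) A complete geodesic contained in $\mathcal B$ satisfies $\dot\theta\dot\psi>0$ everywhere.*

Both lemmas are proved in the Appendix. From now on, fix $\varepsilon\le\varepsilon_0$ and $a$, so that $b(t)$ ranges over a compact subset of $(0,\varepsilon_0]$. Through the end of the proof of Theorem 1, constants $K$ depend only on $\varepsilon,a,\lambda$.

Given lengths $L_j\in\pi\mathbb N$ with $L_j\ge4\pi$, consider the polygon that arrives at the origin along the negative $\theta$-axis and continues $L_1$ to the right, $L_2$ upward, $L_3$ to the right, and so on. Surround its edges by translates of the two strips. Join these by translates of $\mathcal B$ at the odd corners and of $-\mathcal B$ at the even corners. The result is a closed corridor $\mathcal C$ with two disjoint walls $\mathcal W_\pm$, where $(0,\pm\delta_1)\in\mathcal W_\pm$. All wall pieces are strictly convex by the symmetries of $g_b$.

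We measure progress by $x=\theta+\psi$. The $j$th corner of the polygon has $x=x_j=L_1+\dots+L_j$, and $x_0=0$. Put $m_j=m_{\mathrm t}$ for odd $j$ and $m_j=m_{\mathrm s}$ for even $j$, and define

$$\Lambda_j(t',t'')=\sqrt{m_j(t')}\,\Big|\int_{t'}^{t''}\frac{\mathrm dt}{m_j(t)}\Big|.$$

This is the distance covered between $t'$ and $t''$ by the torque-free motion along the $j$th edge with $v(t')=1$.

**Fast motion in the corridor.** Let $0<\nu\le1$, and suppose that $d\le\nu$ and all $L_j\ge1/\nu$. We consider solutions that obey (5) and start with

$$\phi=0,\qquad\xi=(-\sigma,\sigma),\qquad|\sigma|\le\delta_1,\qquad p=0,\qquad\dot\psi=0<\dot\theta. \tag{10}$$

Such a solution is *regular* on an interval if, throughout the interval,

$$\xi\in\mathcal C\qquad\text{and}\qquad1+U+|p|\le\nu v. \tag{11}$$

**Lemma 4.** *Let $\eta>0$. The following statements hold for all $\nu$ below a threshold that depends only on $\varepsilon,a,\eta$.*

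*(a) A solution that is regular on $[0,t]$ and lies on a wall at time $t$ is outside $\mathcal C$ immediately afterward.*

*(b) A solution that is regular on $[0,t+1]$ has $\dot x>0$ on $[0,t]$.*

*(c) In the situation of (b), let $t',t''\in[0,t]$ satisfy $|t'-t''|\le T$ and $x(t'),x(t'')\in[x_{j-1},x_j]$. Then*

$$\left|\frac{|x(t'')-x(t')|}{v(t')}-\Lambda_j(t',t'')\right|\le\eta. \tag{12}$$

*Proof.* Suppose that $1+U+|p|\le2\nu v$. For small $\nu$, equation (6) gives $\|\dot\xi\|\asymp v$. In

$$\ddot q=-M^{-1}C\dot q+M^{-1}\big(\tau-M(q,\dot\Theta)\dot q\big),$$

the second term has norm at most $Kv\le K\nu v^2$. The first is a quadratic form in $(\dot\xi,p)$ with bounded coefficients, and its $\xi$-part equals $-\Gamma(\dot\xi,\dot\xi)$ at $p=0$. Consequently,

$$\|\ddot\xi+\Gamma(\dot\xi,\dot\xi)\|\le K\nu\|\dot\xi\|^2,\qquad|\dot b|\le K\nu\|\dot\xi\|, \tag{13}$$

where $\Gamma$ is evaluated at $b(t)$.

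(a) Let $h$ define a wall piece through $\xi(t)$. Then $\dot h(t)\ge0$, because the solution arrives from inside or, if $t=0$, starts tangentially. If $\dot h(t)=0$, then (13) and strict convexity give $\ddot h>0$ near $t$ for small $\nu$. The threshold is uniform by periodicity and compactness. In either case, $h$ is positive immediately after $t$. At a junction this applies to both pieces, since they meet either tangentially or in a convex right angle. Hence the solution leaves $\mathcal C$.

(b) Take any sequence of corridors and solutions with $\nu\to0$, the $k$th solution being regular on $[0,t_k+1]$. Parameterize its path by Euclidean arclength measured from time $t_k$, and translate by $\pi\mathbb Z^2$ to keep the base point bounded. The forward length is at least $1/(K\nu)$. By (13) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a reparameterized geodesic of some $g_b$.

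Since all $L_j\to\infty$, the limit lies in a translate of one of the strips or of $\pm\mathcal B$. It is either complete or, by (10), a ray in the horizontal strip that starts horizontally. In each case, Lemma 3 shows that $x$ has nonzero derivative along it.

The sequence was arbitrary. Thus, for small $\nu$, regularity on $[0,t+1]$ implies $|\dot x|\ge v/K$ on $[0,t]$. As $\dot x(0)>0$, we conclude that

$$\dot x\ge v/K\ge1/(K\nu)\qquad\text{on }[0,t]. \tag{14}$$

(c) If the distance from the base points to the corners tends to infinity, the limit above is an axis. Hence, for each $\eta'>0$, there is $R_0$ with the following property for small $\nu$: at times in $[0,t]$ with $x\in[x_{j-1}+R_0,x_j-R_0]$, the position and direction of $\xi$ are within $\eta'$ of those of the $j$th edge.

For motion exactly along that edge with $p=0$,

$$v^2=m_j\dot x^2,\qquad\dot q^\top M(q,\dot\Theta)\dot q=\dot m_j\dot x^2.$$

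The second identity follows by differentiating the first with respect to $a$ at fixed $\dot\xi$. The change of $\dot\phi$ does not contribute, because $p=0$ minimizes $v^2$ over $\dot\phi$. Together with (2) and $|\dot q^\top\tau|\le K\nu v^2$, this gives

$$\Big|\frac{\mathrm d}{\mathrm dt}\log\big(v\sqrt{m_j}\big)\Big|+\Big|\frac{\dot x\sqrt{m_j}}v-1\Big|\le K(\eta'+\nu)$$

at the times just described. By (14), the other times between $t'$ and $t''$ have total duration at most $KR_0\nu$, and there the left-hand side is at most $K$. Now integrate

$$\frac{\dot x}{v(t')}=\frac{\dot x\sqrt{m_j}}{v}\cdot\frac{v\sqrt{m_j}}{v(t')\sqrt{m_j(t')}}\cdot\frac{\sqrt{m_j(t')}}{m_j}.$$

Choosing first $\eta'$ and then $\nu$ small yields (12). ∎

**Timing of the corners.** The remaining argument combines Ważewski's exit principle [7] with discrete sub- and supersolutions, in the spirit of [8].

*Proof of Theorem 1.*

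*Step 1: The schedule.* By (8),

$$\varrho=\sqrt{\frac{m_{\mathrm t}}{m_{\mathrm s}}}=\frac{a+2\varepsilon}{2\sqrt{\varepsilon a}}$$

is strictly increasing in $a\ge1$. Regarded as a function of time, it satisfies $\varrho(0)/\varrho(T_1)=\sqrt{\lambda^\star}$. Near $(0,T_1)$, the function

$$N(t_0,t_1)=\int_{t_1}^{t_0+T}\frac{\mathrm dt}{m_{\mathrm s}}\Big/\int_{t_0}^{t_1}\frac{\mathrm dt}{m_{\mathrm t}}$$

has a positive partial derivative in $t_0$ and a negative one in $t_1$. Put $t_0^-=0$, $t_1^-=T_1$ and $N_0=N(0,T_1)$. We can therefore choose $t_0^+\in(0,T_1)$ and $t_1^+\in(T_1,T)$ with $N(t_0^+,t_1^+)=N_0$. Extending by $t_{j+2}^\pm=t_j^\pm+T$ gives disjoint time windows $[t_j^-,t_j^+]$. Any two consecutive windows fit in an interval of length $T$.

For $j\ge1$, the ratios

$$R_j^\pm=\frac{\Lambda_{j+1}(t_j^\pm,t_{j+1}^\pm)}{\Lambda_j(t_j^\pm,t_{j-1}^\pm)}$$

equal $N_0/\varrho(t_1^\pm)$ for odd $j$ and $\varrho(t_0^\pm)/N_0$ for even $j$. Thus $R_j^+<R_j^-$ and $R_1^-R_2^-=\sqrt{\lambda^\star}$. Choose a $2$-periodic sequence $R_j\in(R_j^+,R_j^-)$ with $R_1R_2>\sqrt\lambda$. Starting from a large $L_1\in\pi\mathbb N$, define $L_{j+1}=\pi\lceil R_jL_j/\pi\rceil$. Then $L_{j+2}\ge\sqrt\lambda L_j$, and

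$$L_{j+1}\asymp L_j,\qquad L_j\ge L_1\lambda^{j/4}/K,\qquad L_1+\dots+L_j\le KL_j. \tag{15}$$

Let $\underline\Lambda,\overline\Lambda$ be positive lower and upper bounds for all $\Lambda_j(t',t'')$ with one argument in window $j-1$ and the other in window $j$. Fix $\eta\le\underline\Lambda/2$ so small that, for all large $L_1$ and all $j\ge1$,

$$\frac{\Lambda_{j+1}(t_j^+,t_{j+1}^+)+\eta}{\Lambda_j(t_j^+,t_{j-1}^+)-\eta}<\frac{L_{j+1}}{L_j}<\frac{\Lambda_{j+1}(t_j^-,t_{j+1}^-)-\eta}{\Lambda_j(t_j^-,t_{j-1}^-)+\eta}. \tag{16}$$

Fix $\nu$ according to Lemma 4. We choose $d\le\nu$ in Step 4, independently of $U$, and take $L_1$ large in terms of $\nu$ and $U$.

Let $\mathcal X$ be the set of initial states (10) with

$$\underline\Lambda/4\le L_1/v(0)\le2\overline\Lambda.$$

It is a rectangle in the coordinates $(\sigma,v(0))$. Fix a $(U,d)$-closed loop. Call a solution *punctual at $j$* if $x(t_j^-)\le x_j\le x(t_j^+)$. Let $Z_j\subset\mathcal X$ consist of the initial states whose solutions are regular on $[0,t_j^++1]$ and punctual at $1,\dots,j-1$. These sets are compact and nested. We will show that none is empty.

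*Step 2: Early and late solutions.* On $Z_j$, the function $x$ increases strictly up to time $t_j^+$. We write $t_i$ for the time at which it reaches $x_i$, so $t_0=0$. Call a point of $Z_j$ *early at $j$* if $x(t_j^-)\ge x_j$, and *late at $j$* if $x(t_j^+)\le x_j$. On $Z_{j+1}$,

$$\begin{aligned}\text{early at }j&\ \Longrightarrow\ x(t_{j+1}^-)>x_{j+1},\\ \text{late at }j&\ \Longrightarrow\ x(t_{j+1}^+)<x_{j+1}.\end{aligned} \tag{17}$$

Indeed, in the first case punctuality gives $t_j=t_j^-$ and $t_{j-1}\ge t_{j-1}^-$. If $x(t_{j+1}^-)\le x_{j+1}$, then (12) gives

$$\frac{L_j}{v(t_j)}\le\Lambda_j(t_j^-,t_{j-1}^-)+\eta,\qquad\frac{L_{j+1}}{v(t_j)}\ge\Lambda_{j+1}(t_j^-,t_{j+1}^-)-\eta,$$

contrary to (16). In the second case, $t_j=t_j^+$ and $t_{j-1}\le t_{j-1}^+$. If $t_{j+1}\le t_{j+1}^+$, then

$$\frac{L_j}{v(t_j)}\ge\Lambda_j(t_j^+,t_{j-1}^+)-\eta,\qquad\frac{L_{j+1}}{v(t_j)}\le\Lambda_{j+1}(t_j^+,t_{j+1}^+)+\eta,$$

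again contrary to (16).

It follows that no point is early at some index and late at some index. Equal indices are excluded by monotonicity of $x$. For different indices, apply (17) at the smaller one: at the next index, the solution is neither punctual nor of the opposite type.

Estimate (12) with $t'=0$ also controls two sides of $\mathcal X$. A point of $Z_1$ on the fast side $L_1/v(0)=\underline\Lambda/4$ has $x(t_1^-)>x_1$, since otherwise $L_1/v(0)\ge\underline\Lambda-\eta$. A point of $Z_1$ on the slow side $L_1/v(0)=2\overline\Lambda$ has $x(t_1^+)<x_1$, since otherwise $L_1/v(0)\le\overline\Lambda+\eta$. Thus the fast side contains no late point, and the slow side contains no early point.

*Step 3: Selection of an initial state.* Fix $k\ge1$. Let $\mathcal F_{\mathrm e}$ be the union of the fast side and the points that are early at some $j\le k$. Let $\mathcal F_{\mathrm l}$ be the union of the slow side and the points that are late at some $j\le k$. These sets are closed, and they are disjoint by Step 2.

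Let $\mathcal F_\pm$ consist of the points whose solutions are regular on $[0,t]$ and satisfy $\xi(t)\in\mathcal W_\pm$ for some $t\le t_k^++1$. These sets are closed by continuity of the closed loop and disjoint by Lemma 4(a). For large $L_1$, they contain the sides $\sigma=\pm\delta_1$.

The two continuous functions

$$\operatorname{dist}(\cdot,\mathcal F_-)-\operatorname{dist}(\cdot,\mathcal F_+),\qquad\operatorname{dist}(\cdot,\mathcal F_{\mathrm l})-\operatorname{dist}(\cdot,\mathcal F_{\mathrm e})$$

have opposite signs on their respective pairs of opposite sides of the rectangle. By the Poincaré–Miranda theorem [9], they have a common zero. This point belongs to none of the four sets.

*Step 4: The selected solution stays fast.* We show by induction that the selected point lies in $Z_j$ and is punctual at $j$ for all $j\le k$. Suppose that this holds for the indices $1,\dots,j$, where $0\le j<k$. By the definition of $\mathcal X$, (12) and (15), we have $v(t_i)\asymp L_{i+1}$ for $0\le i\le j$. Equation (2) gives $|\dot v|\le K(v+U)$ along every solution. If $L_1/(1+U)$ is large, Gronwall's inequality therefore yields

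$$v\asymp L_{i+1}\qquad\text{on }[t_i,t_i+T+1],\quad0\le i\le j. \tag{18}$$

These intervals cover $[0,t_{j+1}^++1]$. On the $i$th one, $\dot p=\tau_1$ and (15) imply

$$|p|\le K\sum_{i'=1}^{i+1}(U+dL_{i'})\le K\Big(\frac U{L_1}+d\Big)L_{i+1}.$$

Thus

$$1+U+|p|\le K_1\Big(d+\frac{1+U}{L_1}\Big)v,$$

where $K_1\ge1$ depends only on $\varepsilon,a,\lambda$. Choose $d=\nu/(2K_1)$ and $L_1\ge2K_1(1+U)/\nu$. The inequality in (11) then holds on $[0,t_{j+1}^++1]$.

Since the selected point is outside $\mathcal F_\pm$, its solution touches no wall on this interval. Hence the point lies in $Z_{j+1}$. It is neither early nor late at $j+1$, so it is punctual there. This completes the induction.

All $Z_k$ are therefore nonempty, and by compactness they have a common point. Its solution is regular for all times and punctual at every corner, so (18) holds for every $i$. Since $t_{i+1}\le(i/2+2)T$, (15) gives $\mathcal E(t)\ge L_1^2\lambda^{t/T}/K$. For large $L_1$, this implies (9). ∎

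**Discussion of the result.** Theorem 1 shows that neither part of Lemma 1 can be improved substantially.

**Corollary 1.** *Let $0<\varepsilon\le\varepsilon_0$, let $a$ be a breathing cycle, and put $\bar r=T^{-1}\log(a_{\max}/a_{\min})$.*

*(a) Every $(U,0)$-closed loop of the wrist satisfies*

$$(1-4\varepsilon)\bar r\le\sup_{\text{solutions}}\ \limsup_{t\to\infty}\frac{\log\mathcal E(t)}t\le\bar r.$$

*In particular, (3) becomes false if its exponent is multiplied by any universal constant less than one.*

*(b) Let $d^\star$ be the infimum of the slopes $d$ for which some $(U,d)$-closed loop has bounded velocity along every solution. Then $0<d^\star\le\chi/2$. Replacing $a(t)$ by $a(\Omega t)$ multiplies both $d^\star$ and $\chi$ by $\Omega$.*

*Proof.* By (4), Lemma 1(b) applies with $r=\max\{0,-\dot a/a\}$, whose mean is $\bar r$. For the lower bound,

$$\frac{\mathrm d\log\varrho^2}{\mathrm d\log a}=\frac{a-2\varepsilon}{a+2\varepsilon}>1-4\varepsilon,$$

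so $\lambda^\star>(a_{\max}/a_{\min})^{1-4\varepsilon}$. The inequalities in (b) follow from Theorem 1 and Lemma 1(a). Rescaling time turns a $(U,d)$-closed loop for $a(t)$ into an $(\Omega^2U,\Omega d)$-closed loop for $a(\Omega t)$, and conversely. ∎

Discontinuous state feedback does not remove the obstruction.

**Corollary 2.** *With the data of Theorem 1, every Borel measurable feedback $\tau(t,q,\dot q)$ that obeys (5) has a Filippov solution satisfying (9).*

*Proof.* Mollify the feedback in $(q,\dot q)$ with radii tending to zero, all at most one. Each mollified feedback is locally Lipschitz in the state and, by (2), forward complete. It thus defines a $(U+d,d)$-closed loop.

The solutions supplied by Theorem 1 start in one compact set, so their states are uniformly bounded and uniformly Lipschitz on bounded time intervals. Along a subsequence, the states converge locally uniformly and the torques converge weakly in $L^2_{\mathrm{loc}}$. By Mazur's lemma, the limit torque lies, for almost every $t$, in the closed convex hull of the essential values of $\tau(t,\cdot)$ on every neighborhood of the limit state. Since (1) is affine in $\tau$, the limit is a Filippov solution [10]. It inherits (9). ∎

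### 4.2 Boundedness for two joints

With two joints, eliminating the base angle leaves a circle. There is no second periodic motion in which to store the energy, and the classical adiabatic invariant on the circle controls the velocity.

**Theorem 2.** *Let Assumption 1 hold with $n\le2$, and let $\Theta$ be twice continuously differentiable with bounded $\ddot\Theta$.*

*(a) Under any bounded torque, every solution satisfies $\|\dot q(t)\|=O(t^3)$ as $t\to\infty$.*

*(b) There is a bounded model-based feedback, smooth in $(q,\dot q)$, that makes the velocity ultimately bounded.*

*Proof.* Let $n=2$. Put $\zeta=J^\top\mathcal Q^\top\Psi$ and $F=\tau+w-G$. By its derivation in [1], equation (1) is the Lagrange equation for $\frac12\dot q^\top M\dot q+\zeta^\top\dot q$ with force $F$. Body-frame velocities do not depend on $q_1$, so $M$ and $\zeta$ depend only on $(q_2,t)$. Hence $p=(M\dot q+\zeta)_1$ satisfies $\dot p=F_1$.

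The Routhian is $\frac12e^2\dot q_2^2+A\dot q_2-V$, where

$$e=\sqrt{\frac{\det M}{M_{11}}},\qquad A=\zeta_2+(p-\zeta_1)\frac{M_{12}}{M_{11}},\qquad V=\frac{(p-\zeta_1)^2}{2M_{11}},$$

and $\alpha_1\le e^2\le\alpha_2$. In the equation for $q_2$, the terms $\dot q_2\,\partial_{q_2}A$ cancel, leaving

$$e\frac{\mathrm d}{\mathrm dt}(e\dot q_2)+e\,\partial_te\,\dot q_2=F_2-\partial_tA-F_1\partial_pA-\partial_{q_2}V=\tau_2+\tilde F,$$

with $|\tilde F|\le K(1+|\tau_1|+p^2)$. Define

$$\ell(t)=\int_0^{2\pi}e\,\mathrm dq_2,\qquad P(q_2,t)=\int_0^{q_2}\big(\ell\,\partial_te-\dot\ell e\big)\,\mathrm dq_2',\qquad\mathcal I=\ell e\dot q_2+P.$$

The integrand of $P$ has zero mean, so $P$ is periodic in $q_2$. Thus $P$ is bounded, and the bound on $\ddot\Theta$ makes $\partial_tP$ bounded too. On differentiating $\mathcal I$, all terms containing $\dot q_2$ cancel:

$$\dot{\mathcal I}=\frac\ell e(\tau_2+\tilde F)+\partial_tP.$$

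Also, $\|\dot q\|\le K(1+|p|+|\mathcal I|)$. Bounded torque gives $p=O(t)$ and then $\mathcal I=O(t^3)$, which proves (a).

For (b), take $\tau_1=-U_1\tanh p$ and $\tau_2=-U_2\tanh\mathcal I$. For large $U_1$, every solution eventually satisfies $|p|\le1$. From then on, $\tilde F$ has a bound independent of the initial state and of $U_2$. For large $U_2$, every solution therefore eventually satisfies $|\mathcal I|\le1$ as well. For $n=1$, the argument for $p$ alone suffices. ∎

## 5 Conclusion and related work

Under the conditions of [1], global boundedness of the velocity can require a torque that grows linearly with it, even when the parameter variation is known, analytic, periodic, small and slow. For the wrist with light gimbals, no torque-limited closed loop lowers the worst-case growth exponent by more than the fraction $4\varepsilon$ of its upper bound. Among serial revolute arms with smooth parameters, this obstruction first occurs at three joints.

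The result concerns global guarantees. The diverging solutions that we construct start at speeds that increase with the torque limit, and we make no claim about typical initial states. We have not computed $\varepsilon_0$ or the exact critical slope $d^\star$.

Energy growth under slow forcing is known as Fermi acceleration. The theory of Gelfreich and Turaev [5] gives formulas for the fastest growth and also covers non-Hamiltonian systems with a first integral. It assumes hyperbolic frozen dynamics and smooth perturbations. Pereira and Turaev [11] model sustained exponential growth in systems with mixed phase space. Gidea and de la Llave [12] use topological windows to obtain linear growth for geodesic flows with a driven potential, and Clarke [13] constructs fluctuating surfaces with geodesics of unbounded speed. In control theory, Polekhin [14] uses Ważewski's principle to obstruct global stabilization of an inverted pendulum. Theorem 1 adds a fully actuated, physically consistent manipulator on which nearly maximal exponential growth survives every torque-limited closed loop.

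## Appendix

### Proof of Lemma 2

Write $X=s_\theta c_\theta$, $Y=s_\psi c_\psi$ and $\Delta=g_{11}g_{22}-g_{12}^2$. We have $1/2\le\mu\le3/2$ and $\mu\ge\beta c_\psi^2\ge\beta Y^2$. Thus (7) gives

$$g_{11}\ge\tfrac12,\qquad\frac{2b+s_\theta^2/2}{\mu}\le g_{22}\le4D,\qquad g_{12}^2\le\frac{s_\theta^2}{8\mu},$$

and hence $\Delta\ge D/12$. Differentiating (7) gives the Christoffel symbols of the first kind, $\Gamma_{k,ij}=\frac12(\partial_ig_{kj}+\partial_jg_{ki}-\partial_kg_{ij})$:

$$\begin{aligned}2\mu^2\Gamma_{1,11}&=-\tfrac12\beta XY^2,&2\mu^2\Gamma_{2,11}&=-Yk_1,\\2\mu^2\Gamma_{1,12}&=\beta Y(\beta-\tfrac12s_\theta^2),&2\mu^2\Gamma_{2,12}&=X(2\beta-s_\psi^2),\\2\mu^2\Gamma_{1,22}&=-Xk_2,&2\mu^2\Gamma_{2,22}&=-X^2Y.\end{aligned}$$

Here

$$k_1=2\beta b+\tfrac12s_\theta^2(3\beta-s_\psi^2),\qquad k_2=\beta+s_\psi^2(2\beta-1-\tfrac12s_\theta^2),$$

so $2b+s_\theta^2\le k_1\le KD$ and $1\le k_2\le K$. Raising the index by

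$$\Delta\Gamma^1_{ij}=g_{22}\Gamma_{1,ij}-g_{12}\Gamma_{2,ij},\qquad\Delta\Gamma^2_{ij}=g_{11}\Gamma_{2,ij}-g_{12}\Gamma_{1,ij}$$

yields

$$\begin{aligned}-2\mu^2\Delta\Gamma^2_{11}&=Y\Big(g_{11}k_1-\frac{\beta X^2Y^2}{4\mu}\Big),\\-2\mu^2\Delta\Gamma^1_{22}&=X\Big(g_{22}k_2-\frac{X^2Y^2}{2\mu}\Big),\\2\mu^2\Delta\Gamma^2_{12}&=X\Big(g_{11}(2\beta-s_\psi^2)-\frac{\beta Y^2(\beta-\frac12s_\theta^2)}{2\mu}\Big).\end{aligned}$$

The three brackets are at least $b+s_\theta^2/4$, $(2b+3s_\theta^2/8)/\mu$ and $(\beta-1)/2$, respectively. This proves the sign assertions. The first two brackets are at most $KD$, and the third is at most $K$. Finally, each product in the formulas for $\Delta\Gamma^1_{11}$, $\Delta\Gamma^1_{12}$ and $\Delta\Gamma^2_{22}$ contains one of the factors $g_{22}$, $k_1$, $X^2$, and so is $O(D)$. Division by $\Delta$ gives the bounds. ∎

### Proof of Lemma 3

We use a small absolute constant $\delta\le1/4$. It is specified in the last part of the proof and depends only on the constant in Lemma 2.

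**Construction of the arc.** For $-\pi<\theta<0<\psi<\pi$, introduce local coordinates $(u,y)$ with $y>0$ by

$$\gamma=(s_\theta s_\psi,\ s_\theta c_\psi,\ c_\theta)=\frac{(-y,\ \sin u,\ \cos u)}{\sqrt{1+y^2}}.$$

In this region, (7) remains nondegenerate at $b=0$ and reads

$$g_0=\frac{\|\mathrm d\gamma\|^2+\mathrm d\gamma_1^2}{2-\gamma_1^2}=\frac{\mathrm du^2}{2+y^2}+\frac{\mathrm dy^2}{(1+y^2)^2}.$$

A geodesic of $g_0$ written as a graph $y(u)$, with $0<y\le1$, satisfies

$$y''=-y\frac{(1+y^2)^2}{(2+y^2)^2}+\frac{2y\,(y')^2}{(1+y^2)(2+y^2)}\ge-\frac49y.$$

For small $\kappa>0$, consider instead the curve

$$y=\kappa\cos\big(\tfrac34(u+\tfrac\pi2)\big),\qquad-\tfrac\pi2\le u<\tfrac\pi6. \tag{19}$$

It satisfies $y''=-\frac9{16}y$. It is therefore a strictly convex boundary for the side with smaller $y$.

Since $\cot\psi=-\sin u/y$, the derivative of $\psi$ along (19) has the sign of $W=y\cos u-y'\sin u$. We have $W(-\pi/2)=0$ and $W'=-\frac7{16}y\sin u$, so $W>0$ on $(-\pi/2,0]$. For $u>0$, both terms of $W$ are positive.

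Since $c_\theta=\cos u/\sqrt{1+y^2}$, the derivative of $\theta$ has the sign of $-(1+y^2)\sin u-yy'\cos u$. This is positive on $[-\pi/2,0]$ and, for small $\kappa$, has a first zero $u_1>0$ with $u_1=O(\kappa^2)$.

Let $\mathcal A$ be the part of (19) with $u\le u_1$. It has the required monotonicity and end tangents. As $\kappa\to0$, its endpoint coordinates satisfy $\delta_1=\arctan\kappa\to0$, $\delta_2\to0$ and $\psi_1\to\pi/2$. Moreover, $|s_\theta s_\psi|\le\kappa$ on $\mathcal A$. We can thus fix $\kappa$ so small that $\delta_1,\delta_2\le\delta$ and

$$\mathcal B\subset\{|\theta|\le\delta\}\cup\{|\psi|\le\delta\}. \tag{20}$$

At $u=-\pi/2$ we have $\psi=\arctan y$, so $\mathcal B$ lies on the side of $\mathcal A$ with smaller $y$. The arc is compact and avoids $s_\theta=0$. Its strict convexity therefore persists for all $b\in(0,\varepsilon_0]$ if $\varepsilon_0$ is small. The four straight pieces are strictly convex by the signs of $\Gamma^2_{11}$ and $\Gamma^1_{22}$. This proves (a).

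**Geodesics in the strips.** By Lemma 2, every critical point of $|\psi|$ along a geodesic with value in $(0,\pi/2)$ is a strict local minimum. This has the following consequence:

$$\text{If }0<|\psi|\le\delta\text{ and }\tfrac{\mathrm d}{\mathrm dt}|\psi|\ge0,\text{ then }|\psi|\text{ increases until it exceeds }\delta. \tag{21}$$

Otherwise, $|\psi|$ would increase to a limit in $(0,\delta]$. By periodicity and compactness, shifts of the geodesic would converge to a geodesic along a horizontal line on which $\Gamma^2_{11}\ne0$, which is impossible. The same statements hold for $\theta$. Applying (21), with time reversed if necessary, proves (b).

**Geodesics in the bend.** Let a complete geodesic lie in $\mathcal B$. By (21) and its analogue for $\theta$, it satisfies $\psi\ge0$ and $\theta\le0$. Both inequalities are strict. Indeed, equality would make the geodesic tangent to a coordinate axis, and the axes are geodesics not contained in $\mathcal B$.

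A geodesic written as a graph $\psi(\theta)$ obeys

$$\psi''=-\Gamma^2_{11}+(\Gamma^1_{11}-2\Gamma^2_{12})\psi'+(2\Gamma^1_{12}-\Gamma^2_{22})(\psi')^2+\Gamma^1_{22}(\psi')^3. \tag{22}$$

The equation for a graph $\theta(\psi)$ follows by exchanging the indices. All constants below are absolute.

Suppose that $\dot\psi=0$ at a point with $\psi\ge4\delta$. By (20), $-\delta\le\theta<0$ there. Follow the geodesic in the direction of increasing $|\theta|$, with slope $z=\mathrm d\psi/\mathrm d|\theta|$. While $|z|\le1$, equation (22) and Lemma 2 give

$$\frac{\mathrm dz}{\mathrm d|\theta|}=2\Gamma^2_{12}z+O(1).$$

Since $\Gamma^2_{12}\le0$ for $-2\delta\le\theta<0$, we obtain $|z|\le K\delta<1$ for small $\delta$. The geodesic therefore reaches $\theta=-2\delta$ with $\psi\ge2\delta$, contrary to (20).

Suppose next that $\dot\theta=0$ at a point with $\theta\le-4\delta$, so that $0<\psi\le\delta$. Follow the graph $\theta(\psi)$ upward and put $z=\theta'/\sqrt D$. While $|z|\le1/2$, Lemma 2 shows that every term in the equation for $\theta''$ is $O(\sqrt D)$. Hence

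$$z'=\frac{\theta''}{\sqrt D}-\frac{s_\theta c_\theta}{\sqrt D}z^2=O(1).$$

For small $\delta$, we thus have $|z|\le K\delta<1/2$ and $|\theta'|<1$ up to $\psi=2\delta$. At that point $\theta\le-2\delta$, again contrary to (20). We fix $\delta$ to meet these two smallness conditions.

Consequently, all critical points of the positive functions $\psi$ and $|\theta|$ have values below $4\delta<\pi/2$ and are strict local minima. If $\dot\theta\dot\psi\le0$ at some point, then, after reversing time if necessary, both functions have nonnegative derivative there. Both then increase forever, and by (21) both eventually exceed $\delta$. This contradicts (20) and proves (c). ∎
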